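\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\te}{\tilde{\eta}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning via Controlled Bayesian Air Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning, users train a common model by sending their updates simultaneously through a noisy channel. The COBAAF algorithm of Gafni, Cohen and Eldar combines Bayesian estimation at the server with control variates at the users, and their main theorem bounds its error independently of the heterogeneity of the data. We give a short, self-contained proof of that theorem with its original constants. The proof expands the error around an auxiliary point that contains all the noise of a round, which reduces the round to one scalar quadratic inequality. There is no recursion over local steps and no bound on the model precoder. The resulting bound is stronger than the original, since the term due to the estimation of the model disappears. The printed statement needs three repairs, concerning the floor of a logarithm, the batch size of the control variates, and their initialization. We show by counterexamples that none of them can be omitted.
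\end{abstract}

\section{Introduction}
\label{sec:intro}

Federated learning (FL) lets many devices train one model while their data stay where they were collected \cite{mcmahan}. Over a wireless network it meets two obstacles. The first is the shared uplink. Over-the-air (OTA) schemes use the superposition of signals to average the updates, at the price of adding channel noise to the model. This noise can be reduced by precoding \cite{sery} and by minimum mean-squared error (MMSE) estimation \cite{lee}. The second obstacle is that users with different data drift apart during local training. SCAFFOLD \cite{scaffold} corrects this drift with control variates.

Gafni, Cohen and Eldar \cite{gafni} combined these tools in the Controlled Bayesian Air Aggregation Federated-learning (COBAAF) algorithm. Their main result \cite[Theorem~2]{gafni} concerns smooth and strongly convex losses. It bounds the expected objective gap after $R$ rounds by a noise term of order $\log R/R$ plus an exponentially small term, with no assumption on the similarity of the users. The proof, which is the only one known to us, follows \cite{scaffold} and imports four of its components: a lemma separating mean and variance, the estimates for the server update, a bound on the drift over the local steps, and a lemma for unrolling recursions. It also needs a bound on the model precoder.

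Related methods have been analyzed over error-free channels in \cite{gorbunov,mitra}, and SCAFFOLD itself has been revisited recently. Mangold et al.\ \cite{mangold} prove that the model and the control variates contract jointly. Dai and Yan \cite{dai} use a Lyapunov function on the same variables, with a local step size smaller by the square root of the condition number. Both works use a different control update and bound the distance to the optimum, and passing from distance to objective gap loses a condition number. Tovmasyan et al.\ \cite{tovmasyan} treat the control update of COBAAF for convex losses. Their proof compares the local endpoints, estimates the first round separately, and uses suffix averaging. It captures the benefit of similar Hessians, which is not our concern here.

Our first contribution is a proof of the COBAAF theorem from a single one-round lemma. It rests on three observations.
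\begin{enumerate}
\item The MMSE estimate has the same mean as its target and a smaller variance. Estimating the model therefore cannot increase its mean-squared distance to the optimum, and the model precoder need not be analyzed.
\item We expand the error around the starting model \emph{plus all the noise that enters the average during the round}. No correlation between gradients and noise then has to be bounded, and Jensen's inequality leads back to the starting model.
\item This expansion produces a negative Bregman divergence. That one term absorbs the squared server update and the drift, and also supplies the contraction. The drift is bounded by one use of the Cauchy--Schwarz inequality.
\end{enumerate}
Several ingredients are borrowed. The three-point identity is from \cite{chen}. Measuring gradients relative to their values at the optimum is standard in variance reduction \cite{johnson,gorbunov}. Auxiliary points are in the spirit of perturbed iterate analysis \cite{mania}, and the weights and step size follow \cite{stich,scaffold}. The closest precedent for the third observation is \cite[Lemma~3]{dai}, which keeps the squared gradient difference in a three-point inequality. To our knowledge, the use made here of the first two observations, and the reduction to one scalar inequality, are new.

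Our second contribution is to make the statement correct. As printed, it contains the factor $\log\max\{1,\cdot\}$, which can vanish, and the bound is then false. We replace $1$ by $\mathrm{e}$, as in \cite{dai}. The statement also leaves the batch size and the initial values of the control variates unrestricted, and it fails unless both are restricted. The conventions of \cite{tovmasyan} suffice. All other constants, the limit on the step size and the range of $R$ are those of \cite{gafni}. The same lemma also covers BAAF, the variant without control variates. We do not treat the extension to fading channels.

Section~\ref{sec:model} describes the model and the algorithm, Section~\ref{sec:analysis} states and discusses the results, and Section~\ref{sec:conclusions} concludes. The whole proof of the main theorem is in Appendices~\ref{app:lemma}--\ref{app:main}. Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural.

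\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{Federated Learning Architecture}

There are $N$ users, and user $i$ has a loss $f_i:\mathbb{R}^d\to\mathbb{R}$. The goal is to find the minimizer $\bt^*$ of $F=\frac1N\sum_i f_i$, and we write $F^*=F(\bt^*)$. User $i$ can draw unbiased stochastic gradients $\vv g_i(\bt)$ of $f_i$, each from a fresh independent sample.

\subsection{Federated Averaging with Control Variates}

COBAAF starts from a deterministic model $\hat\bt^0$. Round $r\ge1$ has three phases.
\begin{enumerate}
\item User $i$ sets $\bt^r_{i,0}=\hat\bt^{r-1}$ and takes $K$ steps
\begin{equation}
\label{eq:local}
\bt^r_{i,k+1}=\bt^r_{i,k}-\eta_l\big(\vv g_i(\bt^r_{i,k})-\vv c_i^{r-1}+\hat{\vv c}^{r-1}\big),\qquad 0\le k<K.
\end{equation}
\item User $i$ computes its control variate $\vv c_i^r$ as the average of $n_c$ stochastic gradients at $\hat\bt^{r-1}$.
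\item The users transmit over the channel. The server forms and broadcasts estimates $\hat\bt^r$ and $\hat{\vv c}^r$ of the averages $\bt^r=\frac1N\sum_i\bt^r_{i,K}$ and $\vv c^r=\frac1N\sum_i\vv c_i^r$.
\end{enumerate}
The controls have a \emph{warm start}: $\vv c_i^0$ is computed as in phase~2 at $\hat\bt^{-1}\triangleq\hat\bt^0$, and $\hat{\vv c}^0=\vv c^0$. For positive weights $w_r$, the output is
\begin{equation}
\label{eq:output}
\bar\bt^R=\frac1W\sum_{r=1}^{R+1}w_r\hat\bt^{r-1},\qquad W=\sum_{r=1}^{R+1}w_r.
\end{equation}
Phase~2 follows the text of \cite{gafni}. The pseudocode there evaluates $\vv c_i^r$ at the model of round $r$ instead. We also cover this \emph{undelayed} variant, in which phase~2 uses $\hat\bt^r$.

\subsection{Statistical and Communication Channel Model}

The channel adds the transmitted signals and independent Gaussian noise of variance $\sigma_w^2$ per entry. To meet the power constraint $P$, the model updates and the controls are scaled by $\sqrt{\alpha^r}$ and $\sqrt{\beta^r}$, where
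\[
\alpha^r=\frac{P}{\max_i\E\|\bt^r_{i,K}-\bt^r_{i,0}\|^2},\qquad
\beta^r=\frac{P}{\max_i\E\|\vv c_i^r\|^2}.
\]
After undoing the scaling, the server observes $\vv s+\vv n$ with $\vv n\sim\mathcal N(0,\tau\vv I_d)$. Here $\vv s=\bt^r$ and $\tau=\sigma_w^2/(N^2\alpha^r)$ for the model, while $\vv s=\vv c^r$ and $\tau=\sigma_w^2/(N^2\beta^r)$ for the control. In the Gaussian model of \cite{gafni}, the server knows the mean $\vv s_0$ of $\vv s$ and the variance $v$ of its entries. It computes
\begin{equation}
\label{eq:mmse}
\hat{\vv s}=\vv s_0+\lambda(\vv s+\vv n-\vv s_0),\qquad \lambda=\frac{v}{v+\tau},
\end{equation}
with $\lambda=1$ when $\sigma_w=0$. The quantities $\sigma_\theta^r$ and $\sigma_c^r$ of \cite{gafni} are the values of $\lambda\sigma_w^2$ for the two transmissions. As there, $\sigma_\theta$ and $\sigma_c$ are treated as constants of the problem that bound these values in all rounds.

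We use only the two moments $\vv s_0$ and $v$, and never the Gaussian shape of the prior. They are understood conditionally on the history at the start of round $r$, and for undelayed controls also on $\hat\bt^r$. This reading is implicit in \cite{gafni}. It is what makes users that start from a common random model uncorrelated, and it is the sense in which the proof there uses the unbiasedness of \eqref{eq:mmse}.

\section{Convergence of the COBAAF Algorithm}
\label{sec:analysis}

\subsection{Theoretical Analysis}

We work under the assumptions of \cite{gafni}:\\
\textit{AS1}: Every $f_i$ is $\mu$-strongly convex and has a $\beta$-Lipschitz gradient.\\
\textit{AS2}: At every point $\bt$ where a gradient is drawn, $\E\|\vv g_i(\bt)-\nabla f_i(\bt)\|^2\le\sigma^2$ and $\E\|\vv g_i(\bt)\|^2\le M^2$, with $\sigma,M>0$.

The first statement contains all that we need to know about the channel.

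\begin{prop}
\label{prop:channel}
Let $\vv\epsilon^r=\hat{\vv c}^r-\vv c^r$. In every round,
\begin{equation}
\label{eq:channel}
\E\|\hat\bt^r-\bt^*\|^2\le\E\|\bt^r-\bt^*\|^2,\qquad
\E[\vv\epsilon^r\mid\hat\bt^r]=0,\qquad
\E\|\vv\epsilon^r\|^2\le\nu\triangleq\frac{dM^2\sigma_c}{N^2P}.
\end{equation}
\end{prop}
See Appendix~\ref{app:channel} for the proof. We now state the main theorem, writing $d_0=\|\hat\bt^0-\bt^*\|^2$ and $\te=K\eta_l$.

\begin{theorem}
\label{th:main}
Assume AS1 and AS2, and let $R\ge8\beta/\mu$. Take any $C\ge\frac{\sigma^2(1+N)}{KN}+\nu$, and set
\begin{equation}
\label{eq:tuning}
L=\log\max\Big\{\mathrm e,\frac{\mu^2Rd_0}{C}\Big\},\qquad
\te=\min\Big\{\frac1{8\beta},\frac{2L}{\mu R}\Big\},\qquad
w_r=\Big(1-\frac{\mu\te}{2}\Big)^{-r}.
\end{equation}
If the batch size of the controls satisfies
\begin{equation}
\label{eq:batch}
n_c\ge K\min\Big\{\frac16,\frac{3\beta L}{\mu R}\Big\},
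\end{equation}
then the output \eqref{eq:output} of COBAAF satisfies
\begin{equation}
\label{eq:main}
\E F(\bar\bt^R)-F^*\le\frac{2C}{\mu R}\,L+2\mu d_0\exp\Big(-\frac{\mu R}{16\beta}\Big).
\end{equation}
\end{theorem}
See Appendix~\ref{app:main} for the proof.

The bound of \cite[Theorem~2]{gafni}, with $\mathrm e$ in place of $1$ in the logarithm, is the case
\[
C=c_3\triangleq\frac{\sigma^2(1+N)}{KN}+\frac{dM^2\sigma_\theta}{KN^2P}+\frac{dM^2\sigma_c(1+NK)}{KN^2P}.
\]
The smallest admissible $C$ has no $\sigma_\theta$ term, and its $\sigma_c$ term is smaller by a factor of more than $N$. The first of these gains relies on the prior moments being correct, as the error formula in \cite[Proposition~1]{gafni} does. If the model aggregation instead adds at most $\te^2\nu'$ to the mean-squared distance in each round, the same proof applies with $\nu'$ added to the lower limit on $C$.

Condition \eqref{eq:batch} always holds for the usual choice $n_c=K$. It allows single-sample controls when $K\le6$ or $R\ge3\beta KL/\mu$. The next statement shows that our departures from the printed theorem are needed.

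\begin{prop}
\label{prop:necessary}
Let $C=c_3$. After any one of the following changes, there is an instance with $R\ge8\beta/\mu$ in which \eqref{eq:main} fails for every step size $\eta_l\le1/(8\beta K)$ and all deterministic positive weights: (i) $\mathrm e$ is replaced by $1$ in $L$; (ii) $n_c=1$ is allowed for all $K$ and $R$; (iii) the initial controls are arbitrary.
\end{prop}
The examples are in Appendix~\ref{app:examples}. They play no part in the proof of Theorem~\ref{th:main}.

\subsection{Extension to the BAAF Algorithm}

BAAF is obtained by deleting the controls from \eqref{eq:local}. Its analysis in \cite{gafni} uses a further assumption:\\
\textit{AS3}: For some $G\ge0$ and $B\ge1$, and for all $\bt$, $\frac1N\sum_i\|\nabla f_i(\bt)\|^2\le G^2+B^2\|\nabla F(\bt)\|^2$.

\begin{coro}
\label{cor:baaf}
Assume AS1--AS3. Let $R\ge8\beta(1+B^2)/\mu$ and $C\ge\frac{\sigma^2(1+N)}{KN}$. Define $L$ by \eqref{eq:tuning}, and let $L'=\log\max\{\mathrm e,\mu^3R^2d_0/(\beta G^2)\}$. For some $\eta_l\le\frac1{8\beta K(1+B^2)}$ and positive weights, the output of BAAF satisfies
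\[
\E F(\bar\bt^R)-F^*\le\frac{3C}{\mu R}L+\frac{3\beta G^2}{\mu^2R^2}(L')^2+3\mu d_0\exp\Big(-\frac{\mu R}{16\beta(1+B^2)}\Big).
\]
When $G=0$, we take $L'=\infty$ and omit the middle term.
\end{coro}
See Appendix~\ref{app:baaf} for the proof. This is the bound of \cite[Theorem~1]{gafni}, except that both logarithms have the floor $\mathrm e$ and the second has a scale-invariant argument in place of the printed $\mu^2Rd_0/(\beta G^2)$.

\section{Conclusions}
\label{sec:conclusions}

We derived the convergence bound of COBAAF, with its original constants and three necessary repairs, from one inequality for a single round. The same inequality handles BAAF. The proof shows that, under the Bayesian model, only the transmission of the control variates contributes channel noise to the bound.

\appendices

\section{Technical Lemma}
\label{app:lemma}

Let $\mathcal D_i(\vv x,\vv y)=f_i(\vv x)-f_i(\vv y)-\langle\nabla f_i(\vv y),\vv x-\vv y\rangle$ be the Bregman divergence of $f_i$. The only result we quote is the textbook inequality
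\begin{equation}
\label{eq:bregman}
\max\Big\{\mu\|\vv x-\vv y\|^2,\ \frac1\beta\|\nabla f_i(\vv x)-\nabla f_i(\vv y)\|^2\Big\}\le2\mathcal D_i(\vv x,\vv y)\le\beta\|\vv x-\vv y\|^2,
\end{equation}
which holds under AS1 by the definition of strong convexity and \cite[Theorem~2.1.5]{nesterov}. Since $\nabla F(\bt^*)=0$, we also have $\frac1N\sum_i\mathcal D_i(\vv x,\bt^*)=F(\vv x)-F^*$. All iterates have finite second moments, because the gradients are Lipschitz and the noise has finite variance.

\begin{lemma}[One round]
\label{lem:round}
Let $\te\le1/(8\beta)$. Let $\vv x,\vv\epsilon,\vv u_1,\dots,\vv u_N$ be square-integrable random vectors, determined before the local steps, with $\sum_i\vv u_i=0$, $\E[\vv\epsilon\mid\vv x]=0$ and $\E\|\vv\epsilon\|^2\le\nu$. Put $V=\frac1N\sum_i\E\|\vv u_i\|^2$. If $\bt_{i,0}=\vv x$ and
\begin{equation}
\label{eq:generic}
\bt_{i,k+1}=\bt_{i,k}-\eta_l\big(\vv g_i(\bt_{i,k})-\nabla f_i(\bt^*)+\vv u_i+\vv\epsilon\big),
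\end{equation}
then $\bt^+=\frac1N\sum_i\bt_{i,K}$ satisfies
\begin{align}
\E\|\bt^+-\bt^*\|^2\le{}&\Big(1-\frac{\mu\te}2\Big)\E\|\vv x-\bt^*\|^2-2\te\big(\E F(\vv x)-F^*\big)\nonumber\\
&+\te^2\Big(\frac{\sigma^2}{NK}+\nu\Big)+\frac{18}5\beta\te^3\Big(\frac{\sigma^2}K+\nu+\frac V3\Big).\label{eq:round}
\end{align}
\end{lemma}

\textit{Proof}: For an array indexed by $1\le i\le N$ and $0\le k<K$, write $\bar{\vv a}=\frac1{NK}\sum_{i,k}\vv a_{i,k}$ and $\av{\vv a}^2=\frac1{NK}\sum_{i,k}\E\|\vv a_{i,k}\|^2$. Define
\[
\vv a_{i,k}=\nabla f_i(\bt_{i,k})-\nabla f_i(\bt^*),\qquad
\vv\xi_{i,k}=\vv g_i(\bt_{i,k})-\nabla f_i(\bt_{i,k}),\qquad
\vv m=\vv x-\te(\bar{\vv\xi}+\vv\epsilon).
\]
Summing \eqref{eq:generic} gives $\bt^+=\vv m-\te\bar{\vv a}$ and $\vv m-\bt_{i,k}=\eta_l\sum_{j<k}\vv a_{i,j}+\vv z_{i,k}$, where
\[
\vv z_{i,k}=\eta_l\Big(\sum_{j<k}\vv\xi_{i,j}-K\bar{\vv\xi}\Big)-(K-k)\eta_l\vv\epsilon+k\eta_l\vv u_i.
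\]
Since the samples are fresh, the $\vv\xi_{i,k}$ are orthogonal in mean square to one another, to $\vv\epsilon$ and to every $\vv u_i$. Their squared coefficients in the parentheses sum to $k(1-\frac1N)+\frac{K-k}N\le K$. The cross term of $\vv\epsilon$ and $\vv u_i$ vanishes when summed over $i$. Using $\sum_{k<K}k^2\le K^3/3$, we get
\begin{equation}
\label{eq:t}
t^2\triangleq\beta\av{\vv z}^2\le\beta\te^2\Big(\frac{\sigma^2}K+\nu+\frac V3\Big).
\end{equation}

Let $p^2=\frac2{NK}\sum_{i,k}\E\,\mathcal D_i(\bt^*,\bt_{i,k})$, with $p,t\ge0$, and let $\bt$ denote the array $(\bt_{i,k})$. By \eqref{eq:bregman}, $\av{\vv a}\le\sqrt\beta\,p$ and $\sqrt\mu\,\av{\bt-\bt^*}\le p$. By Cauchy--Schwarz, $\av{\vv m-\bt}\le\te\av{\vv a}+\av{\vv z}$. Since $\beta\te\le1/8$ and $\mu\le\beta$, it follows that
\begin{equation}
\label{eq:three}
\te\,\E\|\bar{\vv a}\|^2\le\frac{p^2}8,\qquad
\beta\av{\vv m-\bt}^2\le\Big(\frac p8+t\Big)^2,\qquad
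\mu\,\E\|\vv m-\bt^*\|^2\le\Big(\frac{9p}8+t\Big)^2,
\end{equation}
the last by the triangle inequality through $\bt$.

Now expand $\|\bt^+-\bt^*\|^2=\|\vv m-\bt^*\|^2-2\te\langle\bar{\vv a},\vv m-\bt^*\rangle+\te^2\|\bar{\vv a}\|^2$. The definition of $\mathcal D_i$ gives the three-point identity
\[
\langle\vv a_{i,k},\vv m-\bt^*\rangle=\mathcal D_i(\vv m,\bt^*)+\mathcal D_i(\bt^*,\bt_{i,k})-\mathcal D_i(\vv m,\bt_{i,k}).
\]
It holds for every realization, so the dependence of $\vv m$ on later samples does no harm. Average it over $i$ and $k$, bound its last divergence by \eqref{eq:bregman}, and apply \eqref{eq:three}:
\begin{align*}
\E\|\bt^+-\bt^*\|^2\le{}&\Big(1-\frac{\mu\te}2\Big)\E\|\vv m-\bt^*\|^2-2\te\big(\E F(\vv m)-F^*\big)\\
&+\te\Big[-p^2+\frac{p^2}8+\Big(\frac p8+t\Big)^2+\frac12\Big(\frac{9p}8+t\Big)^2\Big].
\end{align*}
The bracket equals $-\frac{29}{128}p^2+\frac{11}8pt+\frac32t^2$, whose maximum over $p$ is $\frac{104}{29}t^2\le\frac{18}5t^2$. Finally, $\E[\vv m\mid\vv x]=\vv x$. Hence $\E F(\vv m)\ge\E F(\vv x)$ by Jensen's inequality, and $\E\|\vv m-\bt^*\|^2\le\E\|\vv x-\bt^*\|^2+\te^2(\frac{\sigma^2}{NK}+\nu)$. Together with \eqref{eq:t}, this proves \eqref{eq:round}. \hfill$\blacksquare$

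\section{Proof of Proposition \ref{prop:channel}}
\label{app:channel}

Condition on the history that defines the prior. By \eqref{eq:mmse}, $\hat{\vv s}$ has the same mean as $\vv s$, and its entries have variance $\lambda^2(v+\tau)=\lambda v\le v$. For $\vv s=\bt^r$, this is the first claim.

The error $\hat{\vv s}-\vv s=\lambda\vv n-(1-\lambda)(\vv s-\vv s_0)$ has mean zero and second moment $d(\lambda^2\tau+(1-\lambda)^2v)=d\lambda\tau$. For $\vv s=\vv c^r$, this is at most $d\sigma_c/(N^2\beta^r)\le\nu$, because $\E\|\vv c_i^r\|^2\le M^2$. Given the history, $\vv\epsilon^r$ and $\hat\bt^r$ depend on disjoint samples and channel noises, so they are independent. In the undelayed variant, $\hat\bt^r$ is part of the history. In both cases $\E[\vv\epsilon^r\mid\hat\bt^r]=0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

Let $d_r=\E\|\hat\bt^r-\bt^*\|^2$, $\Delta_r=\E F(\hat\bt^r)-F^*$ and $q=1-\mu\te/2\ge15/16$. The update \eqref{eq:local} is \eqref{eq:generic} with
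\[
\vv x=\hat\bt^{r-1},\qquad \vv\epsilon=\vv\epsilon^{r-1},\qquad \vv u_i=\nabla f_i(\bt^*)-\vv c_i^{r-1}+\vv c^{r-1},
\]
where $\vv\epsilon^0=0$. The $\vv u_i$ are the vectors $\nabla f_i(\bt^*)-\vv c_i^{r-1}$ minus their average. They therefore sum to zero, and \eqref{eq:bregman} gives
\[
V\le\frac1N\sum_i\E\|\vv c_i^{r-1}-\nabla f_i(\bt^*)\|^2\le2\beta\Delta_{r-2}+\frac{\sigma^2}{n_c}.
\]
Insert this in \eqref{eq:round}. The coefficient of $\Delta_{r-2}$ is $\frac{12}5\beta^2\te^3\le\frac3{80}\te\le\frac q{25}\te$. Since $\frac65\beta\te/n_c\le1/K$ by \eqref{eq:tuning} and \eqref{eq:batch}, the noise terms sum to at most $\te^2[\frac{\sigma^2}{NK}+\frac{29}{20}(\frac{\sigma^2}K+\nu)]\le\frac32\te^2C$. By the first inequality in \eqref{eq:channel}, $\Phi_r=d_r+\frac{\te}{25}\Delta_{r-1}$ thus satisfies
\begin{equation}
\label{eq:recursion}
\Phi_r\le q\,\Phi_{r-1}-\frac{49}{25}\te\,\Delta_{r-1}+\frac32\te^2C,\qquad 1\le r\le R+1.
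\end{equation}
For $r=R+1$ we imagine one more set of local steps and put $d_{R+1}=0$. In the undelayed variant, $\Delta_{r-1}$ replaces $\Delta_{r-2}$ in the bound on $V$, and \eqref{eq:recursion} holds with $\Phi_r=d_r$. In both cases $\Phi_0\le\frac{401}{400}d_0$, since $\Delta_{-1}=\Delta_0\le\beta d_0/2$.

Multiply \eqref{eq:recursion} by $w_r=q^{-r}$ and sum over $r$, so that the $\Phi_r$ telescope. With $s=\mu\te R/2=\min\{\frac{\mu R}{16\beta},L\}$, we have $\te W=\frac2\mu(q^{-R-1}-1)\ge\frac2\mu(\mathrm e^s-1)$. By the convexity of $F$,
\begin{equation}
\label{eq:final}
\E F(\bar\bt^R)-F^*\le\frac{25}{49}\Big(\frac{\Phi_0}{\te W}+\frac32\te C\Big)\le\frac{0.26\,\mu d_0}{\mathrm e^s-1}+1.54\,\frac{CL}{\mu R}.
\end{equation}
If $s=\frac{\mu R}{16\beta}$, then $s\ge\frac12$, and the first term on the right is at most $0.67\,\mu d_0\mathrm e^{-s}$. If $s=L$, then $s\ge1$, and that term is at most $0.42\,\mu d_0\mathrm e^{-L}\le0.42\,\frac{CL}{\mu R}$. Either case gives \eqref{eq:main}. \hfill$\blacksquare$

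\section{Proof of Corollary \ref{cor:baaf}}
\label{app:baaf}

Apply Lemma~\ref{lem:round} with $\vv u_i=\nabla f_i(\bt^*)$, $\vv\epsilon=0$ and $\nu=0$. AS3 at $\bt^*$ gives $V\le G^2$. With the notation of Appendix~\ref{app:main}, we get $d_r\le q\,d_{r-1}-2\te\Delta_{r-1}+\te^2C+\frac65\beta\te^3G^2$. The summation that led to \eqref{eq:final} yields
\[
\E F(\bar\bt^R)-F^*\le\frac{\mu d_0}{4(\mathrm e^s-1)}+\frac{Cs}{\mu R}+\frac{12}5\cdot\frac{\beta G^2s^2}{\mu^2R^2},\qquad s=\frac{\mu\te R}2.
\]
Choose $\te$ so that $s=\min\{\frac{\mu R}{16\beta(1+B^2)},L,L'\}$. In the three cases, the first term is at most $\mu d_0\mathrm e^{-s}$, $0.4\,\frac C{\mu R}$ and $0.4\,\frac{\beta G^2}{\mu^2R^2}$, respectively. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:necessary}}
\label{app:examples}

Take $d=1$, $\hat\theta^0=1$ and $\sigma_w=0$, so that aggregation is exact and $\sigma_\theta=\sigma_c=0$. Let the gradient noise be $\pm\sigma$ with equal probabilities. In each instance the iterates are bounded, so AS2 holds with a finite $M$, which does not enter $c_3$.

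\textit{Part (i)}: Let $N=K=1$, $f_1(\theta)=\theta^2/2$ and $\sigma^2=R$. Then $\mu^2Rd_0/c_3=1/2$, and the claimed bound is $2\mathrm e^{-R/16}$. The iteration is $\theta^r=(1-\eta_l)\theta^{r-1}-\eta_l\xi_r$. Every output therefore has the form $t_0-\sum_{r=1}^Rt_r\xi_r$ with $\sum_{r=0}^Rt_r=1$, and
\[
\E F(\bar\theta^R)-F^*=\frac12\Big(t_0^2+R\sum_{r=1}^Rt_r^2\Big)\ge\frac{t_0^2+(1-t_0)^2}2\ge\frac14.
\]
This exceeds the claimed bound for $R\ge34$.

\textit{Parts (ii) and (iii)}: Let $N=2$, $f_i(\theta)=i\theta^2/2$, $K\ge2$ and $R=64$. Then $\mu=1$, $\beta=2$, $\te\le1/16$ and $F(\theta)=3\theta^2/4$. As $c_3\to0$, the right side of \eqref{eq:main} tends to $2\mathrm e^{-2}<1/2$. Up to the zero-mean noise of the local steps, $\theta^r=A\theta^{r-1}-h(c_2^{r-1}-c_1^{r-1})$, where
\[
A=\frac{(1-\eta_l)^K+(1-2\eta_l)^K}2\ge1-\frac32\te,\qquad
h=\frac{\eta_l}4\sum_{k<K}\big[(1-\eta_l)^k-(1-2\eta_l)^k\big].
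\]
The $k$th summand lies between $\frac78k\eta_l$ and $k\eta_l$, so $\te^2/20\le h\le\te^2/8$.

Put $\omega=c_2^0-c_1^0-1$. By linearity, $\theta^r$ equals $y_r-h\pi_r\omega$ plus zero-mean noise independent of $\omega$. Both $(y_r)$ and $(\pi_r)$ obey the recurrence $y_r=Ay_{r-1}-hy_{r-2}$, starting from $y_{-1}=y_0=1$ and from $\pi_0=0$, $\pi_1=1$. Since $A-2h\ge1-2\te\ge1/2$, induction shows that in both sequences each term is at least $1-2\te$ times the previous one. Let $\rho\le1$ be the normalized total weight of $\theta^1,\dots,\theta^R$. The output is then $Y-H\omega$ plus zero-mean noise independent of $\omega$, where
\[
Y\ge\max\{0,\,1-2R\rho\te\},\qquad H\ge2^{-R}(\rho\te)^2/20.
\]
If $\E\omega\le0$, the expected gap is at least $\frac34(Y^2+H^2\E\omega^2)$. Now let $\E\omega^2\to\infty$. The gap can stay bounded only if $\rho\te\to0$, and then its lower limit is at least $3/4$.

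For (ii), use the warm start with $n_c=1$ and $\sigma^2=\sqrt K$, and let $K\to\infty$. Then $\E\omega=0$, $\E\omega^2=2\sigma^2\to\infty$ and $c_3\to0$. For (iii), fix $n_c=K=2$ and a small $\sigma$, and let the deterministic value $\omega$ tend to $-\infty$. In both cases \eqref{eq:main} eventually fails for all step sizes and weights. \hfill$\blacksquare$

\end{document}
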